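\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\IC}{\mathbb{C}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\hs}[1]{\left\| #1 \right\|_{\mathrm{HS}}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Res}{\operatorname{Res}}

\begin{document}
\title[Compressing Sylvester equations]{Compressing Sylvester equations: curvature and singular value decay when one coefficient is an arbitrary matrix}
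\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how quickly the singular values of $X$ must decay when $A$ is an arbitrary $n\times n$ matrix and the range of $AX-XB$ lies in a given subspace of dimension $\nu$. We attach a curvature measure to $A$ and this subspace, and prove a dimension-free Zolotarev bound in which $A$ enters only through that measure. The coefficient $B$ enters through a $K$-spectral set. No resolvent norm or eigenvector condition number of $A$ appears, and the two spectra may overlap. When $B$ is a normal matrix and a controllability condition holds, the bound has a converse, up to a factor $3\nu$ in the index and a factor polynomial in the dimensions and in the inverse of the relative distance to uncontrollability. As an application, for every $A$ and all translates of a self-adjoint contraction $B$ outside a set of area $\eta$, the numerical rank of $X$ at accuracy $\epsilon$ is $O(\eta^{-1}\sqrt{n\nu\log(n/\epsilon)})$. The dependence on $n$ and $\nu$ is optimal apart from the logarithm.
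\end{abstract}

\maketitle

\section{Introduction}

Discretizing a separable partial differential equation on a rectangle, or computing a Gramian of a linear control system, leads to a Sylvester equation
\[
AX-XB=C.
\]
In these problems $C$ often has small rank, and fast solvers depend on $X$ being close to a matrix of small rank as well. General background can be found in \cite{BR}.

The basic estimate of this kind is due to Beckermann and Townsend, and it requires some notation. We write $\sigma(T)$ for the spectrum of $T$ and $s_1(T)\geq s_2(T)\geq\ldots$ for its singular values, padded with zeros. For non-empty subsets $E$ and $F$ of the Riemann sphere $\widehat\IC$, the \emph{Zolotarev number} is
\[
Z_k(E,F)=\inf_{r}\frac{\sup_E|r|}{\inf_F|r|},
\]
where $r$ runs over the rational functions of degree at most $k$.

\begin{theorem}[Beckermann and Townsend \cite{BT}]\label{T:BT}
Let $A$ and $B$ be normal matrices with $\sigma(A)\subset E$ and $\sigma(B)\subset F$. If $\rank(AX-XB)\leq\nu$, then $s_{\ell+\nu k}(X)\leq Z_k(E,F)s_\ell(X)$ for all $k,\ell\geq1$.
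\end{theorem}

The usual way to drop normality is to enlarge $E$ and $F$ to $K$-spectral sets \cite{BT}. One must then separate the numerical ranges, or else pay with resolvent norms or eigenvector condition numbers; see \cite{BES} for a review and \cite{FH} for a recent instance. Baker, Embree and Sabino \cite{BES} showed that such bounds can be qualitatively misleading: they deteriorate as $A$ moves away from normality, while the true decay may improve.

Clou\^atre, Klippenstein and Slevinsky \cite{CKS} took a different route. By lifting the equation to a unitary dilation of $A$, they obtained decay when $\norm A=1$ and $B$ is self-adjoint with spectrum in $(1,\infty)$. They pointed out that some condition on $A$ is unavoidable, since $A=(C+XB)X^{-1}$ turns any invertible $X$ into a solution. They also asked what can be said when $B$ is normal with spectrum \emph{inside} the unit circle, where their experiments often showed decay.

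We identify the feature of $A$ that governs these questions. Let $\cU$ be a subspace of dimension $\nu$ containing the range of $C$. The spaces $(A-z)^{-1}\cU$ form a holomorphic vector bundle, whose curvature defines a positive measure $\mu$ on $\IC$. Our main result (Theorem \ref{T:main}) implies that if $A$ is any square matrix, $E$ is any non-empty closed set and $F$ is a $K$-spectral set for $B$, then
\begin{equation}\label{eq:intro}
s_{p+1}(X)\leq 15Kp^4\,Z_k(E,F)\,s_1(X)\qquad\text{whenever } p\geq \nu k+\mu(\IC\setminus E).
\end{equation}
The set $E$ need not contain any eigenvalue of $A$, and the equation need not be uniquely solvable. The matrix $A$ affects only the shift in the index, and the dimension does not appear. Because of the factor $p^4$ and the restriction to $\ell=1$, this estimate does not literally contain Theorem \ref{T:BT}.

For a normal matrix $B$ and a controllable pair $(A,\cU)$, Theorem \ref{T:main} has a converse, with a factor $3\nu$ in the index and a loss that is polynomial in the dimensions and in the inverse of the relative distance to uncontrollability (Theorem \ref{T:converse}). When $\nu=1$, a weighted form of the converse holds for each individual solution. Within these tolerances, this answers the question from \cite{CKS} for controllable pairs.

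Where \cite{CKS} dilates $A$, we compress it along $\cU$ to a random complement. Several ingredients have their own history. The bundle appears in systems theory in the work of Martin and Hermann \cite{MH}, and curvature as an invariant of an operator goes back to Cowen and Douglas \cite{CD}. We use the Edelman--Kostlan method for counting random zeros \cite{EK}. For the converse we adapt an area argument of Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS}, who used Gaussian perturbations of full rank. For normal coefficients, the effect of the eigenvalue distribution on Zolotarev numbers was studied in \cite{BG}.

We now describe the layout. Section \ref{S:curv} defines $\mu$ and the associated Zolotarev numbers, and Section \ref{S:prelim} collects facts about random compressions. The main estimate is proved in Section \ref{S:main}. Section \ref{S:converse} treats controllable pairs; it contains the converse, as well as a bound in which both coefficients are represented by curvature measures. Section \ref{S:appl} gives applications to contractions, to generic translates of a normal $B$, and to Lyapunov equations.

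\section{Curvature and Zolotarev numbers}\label{S:curv}

Throughout, $A\in\IC^{n\times n}$ is arbitrary and $\cU\subset\IC^n$ is a subspace of dimension $\nu$, where $1\leq\nu<n$. Given a bounded operator $B$ on a Hilbert space $\cH$, we call a bounded operator $X:\cH\to\IC^n$ \emph{admissible} if the range of $AX-XB$ is contained in $\cU$.

Let the columns of $U$ and $W$ be orthonormal bases of $\cU$ and $\cU^\perp$, and put
\[
P(z)=W^*(A-z),\qquad \varphi(z)=\tfrac12\log\det\big(P(z)P(z)^*\big).
\]
Thus $\ker P(z)=\{x:(A-z)x\in\cU\}$. If $B$ is diagonal with entries $b_j$, then $X$ is admissible exactly when its $j$th column lies in $\ker P(b_j)$ for each $j$. What matters is therefore how quickly these kernels turn as $z$ moves.

By the Cauchy--Binet formula, $e^{2\varphi}$ is a sum of squared moduli of polynomials, so $\varphi$ is subharmonic. Moreover, $\varphi(z)=(n-\nu)\log|z|+o(1)$ as $z\to\infty$. Hence
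\[
\mu=\mu_{A,\cU}=\frac1{2\pi}\Delta\varphi
\]
is a positive measure on $\IC$ of mass $n-\nu$, which we call the \emph{curvature measure}. Jacobi's identity for complementary minors, applied to $(A-z)(A-z)^*$, gives
\begin{equation}\label{eq:jacobi}
\varphi(z)=\log|\det(A-z)|+\tfrac12\log\det\big(S(z)^*S(z)\big),\qquad S(z)=(A-z)^{-1}U,
\end{equation}
for $z\notin\sigma(A)$. On the resolvent set, then, $\mu$ records the Laplacian of the logarithmic size of $S(z)$. This can be small even where $S(z)$ is enormous.

We define the \emph{cost} of a non-constant rational function $r$ to be
\[
\iota(r)=\nu\deg r+\mu(\{|r|\leq1\}).
\]
For a non-empty compact set $F\subset\IC$ and an integer $p\geq1$, we let
\[
\cZ_p(\mu,F)=\min\Big\{1,\ \inf_{\iota(r)\leq p}\ \sup_F|r|\Big\},
\]
the dependence on $\nu$ being understood. These numbers are dominated by the classical ones.

\begin{lemma}\label{L:compare}
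Let $E\subset\widehat\IC$ be closed and non-empty, and let $k\geq1$. If $p\geq\nu k+\mu(\IC\setminus E)$, then $\cZ_p(\mu,F)\leq Z_k(E,F)$.
\end{lemma}
\begin{proof}
We may assume that $Z_k(E,F)<1$. Let $q$ have degree at most $k$ and satisfy $\sup_E|q|<\inf_F|q|$. For $t>\sup_E|q|$, the non-constant function $r=t/q$ has $|r|>1$ on $E$, so $\iota(r)\leq p$. Also $\sup_F|r|=t/\inf_F|q|$. Now take the infimum over $t$ and $q$.
\end{proof}

For a contraction, the measure can be estimated on both sides of the unit circle.

\begin{lemma}\label{L:contraction}
Assume that $\norm A\leq1$, and let $0<\rho<1<R$. Then $\varphi(0)\geq\log|\det A|$, and
\[
\mu(\{|z|\geq R\})\leq\nu\,\frac{\log(R/(R-1))}{\log R},\qquad
\mu(\{|z|\leq\rho\})\leq\frac{\frac\nu2\log(en/\nu)-\varphi(0)}{\log(1/\rho)}.
\]
\end{lemma}
\begin{proof}
If $A$ is invertible, the singular values of $S(0)$ are at least $1$, so the first claim follows from \eqref{eq:jacobi}. Let $\bar\varphi(t)$ be the mean of $\varphi$ over $|z|=t$, where $t>1$. The mean of $\log|\det(A-z)|$ over this circle is $n\log t$. Since $-zS(z)=\sum_{j\geq0}z^{-j}A^jU$, the mean of $|z|^2\operatorname{tr}(S^*S)$ is at most $\nu/(1-t^{-2})$. By \eqref{eq:jacobi} and the concavity of the logarithm,
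\[
\bar\varphi(t)\leq(n-\nu)\log t-\tfrac\nu2\log(1-t^{-2}).
\]
On the other hand, Jensen's formula gives
\[
\bar\varphi(t)-(n-\nu)\log t=\int\log_+\frac{|z|}t\,d\mu,\qquad \bar\varphi(t)-\varphi(0)=\int\log_+\frac t{|z|}\,d\mu.
\]
Take $t^2=R$ in the first identity and $t^2=n/(n-\nu)$ in the second.
\end{proof}

\begin{example}\label{E:jordan}
Let $J$ be the upper triangular nilpotent Jordan block of size $n$, and take $A=J$ and $\cU=\IC e_n$. Then $\norm{S(z)}^2=\sum_{j=1}^n|z|^{-2j}$, which grows exponentially with $n$ inside the unit circle. However, $e^{2\varphi(z)}=\sum_{j=0}^{n-1}|z|^{2j}$, so for $0<\rho<1$ and every $n$,
\[
\mu(\{|z|\leq\rho\})=\frac{\sum_{j=0}^{n-1}j\rho^{2j}}{\sum_{j=0}^{n-1}\rho^{2j}}\leq\frac{\rho^2}{1-\rho^2}.
\]
\end{example}

\section{Operator theoretic and probabilistic preliminaries}\label{S:prelim}

We write $\norm\cdot$ for the operator norm and $\hs\cdot$ for the Hilbert--Schmidt norm. A compact set $F\subset\IC$ containing $\sigma(B)$ is a \emph{$K$-spectral set} for $B$, where $K\geq1$, if $\norm{f(B)}\leq K\sup_F|f|$ for every rational $f$ without poles in $F$. If $B$ is normal we may take $F=\sigma(B)$ and $K=1$. For any $B$, we may take the closure of the numerical range and $K=1+\sqrt2$ \cite{CP}.

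\subsection{Compressions}

Let $G\in\IC^{\nu\times n}$ be such that $GU$ is invertible, so that $\cK=\ker G$ is a complement of $\cU$. Put
\[
U_G=U(GU)^{-1},\qquad \Pi=I-U_GG,\qquad A_G=\Pi A|_{\cK},\qquad D_G=\Pi AU_G.
\]
Here $\Pi$ is the projection onto $\cK$ along $\cU$. We let $\lambda_G$ be the counting measure of the eigenvalues of $A_G$, with algebraic multiplicity. We also define an $n\times\nu$ rational matrix function by
\[
\Theta(z)=U_G+(z-A_G)^{-1}D_G.
\]
For all but finitely many $z$, the matrix $P(z)$ is surjective. For such $z$, let the columns of $V_z\in\IC^{n\times\nu}$ be an orthonormal basis of $\ker P(z)$.

\begin{lemma}\label{L:compress}
The following hold.
\begin{enumerate}[{\rm (a)}]
\item We have $\Pi A=A_G\Pi+D_GG$. If $X$ is admissible, then
\begin{equation}\label{eq:compressed}
X=\Pi X+U_GGX,\qquad A_G\Pi X-\Pi XB=-D_GGX.
\end{equation}
\item A point $z$ lies outside $\sigma(A_G)$ if and only if $P(z)$ is surjective and $GV_z$ is invertible. In that case,
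\[
\Theta(z)=V_z(GV_z)^{-1},\qquad \log|\det(A_G-z)|=\varphi(z)+\log|\det GV_z|+c_G,
\]
where $c_G$ does not depend on $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $I=\Pi+U_GG$ and $\Pi(AX-XB)=0$. For (b), consider the square matrix
\[
T(z)=\begin{pmatrix}P(z)\\G\end{pmatrix}.
\]
We have $W^*=W^*\Pi$, and $W^*$ maps $\cK$ bijectively onto $\IC^{n-\nu}$. Relative to $\IC^n=\cK+\cU$, the matrix $T(z)$ is block triangular with diagonal blocks $W^*(A_G-z)$ and $G|_{\cU}$. So $\det T(z)$ is a non-zero constant multiple of $\det(A_G-z)$. If $P(z)$ is not surjective, then $\det T(z)=0$. If it is, splitting $\IC^n$ into $\ker P(z)$ and its orthogonal complement gives $|\det T(z)|=e^{\varphi(z)}|\det GV_z|$. Finally, direct computation shows that $G\Theta(z)=I$ and $\Pi(A-z)\Theta(z)=0$. These two identities force $\Theta(z)=V_z(GV_z)^{-1}$.
\end{proof}

\subsection{Gaussian compressions}

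We call a random matrix \emph{Gaussian} if its entries are independent standard complex normal variables, normalized by $\IE|g|^2=1$. Edelman \cite{Ed} showed that a Gaussian $\nu\times\nu$ matrix $\Gamma$ satisfies $\IP(s_\nu(\Gamma)\leq t)=1-e^{-\nu t^2}$. In particular,
\begin{equation}\label{eq:edelman}
\IP(\norm{\Gamma^{-1}}>t)\leq\nu t^{-2},\qquad \IE\norm{\Gamma^{-1}}=\sqrt{\pi\nu}.
\end{equation}
If $G$ is Gaussian, then $GU$ is almost surely invertible. The next lemma is the reason why no measure of non-normality enters our main estimate.

\begin{lemma}\label{L:gauss}
Let $G$ be Gaussian.
\begin{enumerate}[{\rm (a)}]
\item If $P(z)$ is surjective, then $\norm{\Theta(z)}$ has the same distribution as $\norm{\Gamma^{-1}}$.
\item $\IE\lambda_G=\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $GV_z$ is Gaussian, so (a) follows from Lemma \ref{L:compress}(b). By the same lemma, every smooth compactly supported function $\chi$ satisfies
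\[
\int\chi\,d\lambda_G-\int\chi\,d\mu=\frac1{2\pi}\int_\IC\log|\det GV_z|\,\Delta\chi(z)\,d\operatorname{area}(z).
\]
The variable $\log|\det GV_z|$ is integrable, and its distribution does not depend on $z$. Since $\Delta\chi$ has integral zero, Fubini's theorem shows that the right side has expectation zero.
\end{proof}

\section{Compressing Sylvester equations}\label{S:main}

Our strategy is to discard the eigenvalues of $A_G$ that lie in the region $\{|r|\leq1\}$. Their number is controlled by $\mu$. What remains of $\Theta$ is holomorphic in that region, and Lemma \ref{L:gauss}(a) controls it on the boundary.

\begin{theorem}\label{T:key}
Let $F$ be a $K$-spectral set for $B$, and let $X$ be admissible. Let $p$ be an integer, and let $r$ be a non-constant rational function with $\iota(r)\leq p$ and $\theta=\sup_F|r|\leq1/2$. Then
\[
s_{p+1}(X)\leq6Kp^{7/2}\min\big\{\theta\hs X,\ \hs{Xr(B)}\big\}.
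\]
\end{theorem}
\begin{proof}
Put $k=\deg r$, $N=p-\nu k$ and $\Omega=\{z\in\widehat\IC:|r(z)|\leq1\}$, so that $\mu(\Omega)\leq N$. Let $X'$ be either $\theta X$ or $Xr(B)$.

We first choose the compression. Let $G$ be Gaussian, with rows $g_1,\ldots,g_\nu$, and put
\[
H=\int_{|\zeta|=1}\ \sum_{r(z)=\zeta}\norm{\Theta(z)}\,\frac{|d\zeta|}{2\pi},\qquad H'=\sum_{l=1}^\nu\norm{g_lX'}.
\]
Here and below, the $k$ preimages of $\zeta$ in $\widehat\IC$ are counted with multiplicity. Lemma \ref{L:gauss}(a) and \eqref{eq:edelman} give $\IE H=k\sqrt{\pi\nu}$. Since $\IE\norm{g_lX'}^2=\hs{X'}^2$, we have $\IE H'\leq\nu\hs{X'}$. By Lemma \ref{L:gauss}(b) and Markov's inequality, the event $\lambda_G(\Omega)\leq N$ has probability at least $1/(N+1)$. By the Cauchy--Schwarz inequality, the conditional mean of $\sqrt{HH'}$ on this event is at most $(N+1)\sqrt{\IE H\,\IE H'}$. We may therefore fix $G$ such that $H<\infty$ and
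\begin{equation}\label{eq:choice}
\lambda_G(\Omega)\leq N,\qquad HH'\leq\sqrt\pi\,(N+1)^2k\nu^{3/2}\hs{X'}\leq2p^{7/2}\hs{X'}.
\end{equation}

Next, write $\cK=\cK_0+\cK_1$, where $\cK_0$ and $\cK_1$ are the spectral subspaces of $A_G$ for the eigenvalues inside and outside $\Omega$. Let $Q_1$ be the projection onto $\cK_1$ along $\cK_0$, and let $A_1=A_G|_{\cK_1}$. Suppose that $y\in\IC^n$ is orthogonal to $\cK_0$. Then $y^*=y^*Q_1$ on $\cK$, so the rational row vector
\[
f(z)=y^*\Theta(z)=y^*U_G+y^*(z-A_1)^{-1}Q_1D_G
\]
has no poles in $\Omega$. Applying $Q_1$ to the second identity in \eqref{eq:compressed} gives a Sylvester equation for $Q_1\Pi X$ with coefficients $A_1$ and $B$. Their spectra are disjoint, because $\sigma(B)\subset\Omega$. Rosenblum's formula for the unique solution \cite{BR} reads
\[
Q_1\Pi X=\frac1{2\pi i}\oint(z-A_1)^{-1}Q_1D_GGX(z-B)^{-1}dz,
\]
where the contour winds once around $\sigma(B)$ and not around $\sigma(A_1)$. Combining this with the first identity in \eqref{eq:compressed}, we obtain
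\begin{equation}\label{eq:repr}
y^*X=\frac1{2\pi i}\oint f(z)GX(z-B)^{-1}dz=\sum_{l=1}^\nu g_lXf_l(B),
\end{equation}
where $f_1,\ldots,f_\nu$ are the entries of $f$.

Let $\cY$ consist of those $y\perp\cK_0$ for which every $f_l$ vanishes at the $k$ zeros of $r$ in $\widehat\IC$, counted with multiplicity. This subspace has codimension at most $N+\nu k=p$. For a unit vector $y\in\cY$, the function $h=f/r$ has no poles in $\Omega$. Hence
\[
v(\zeta)=\sum_{r(z)=\zeta}\norm{h(z)}
\]
is continuous on the closed unit disc. It is subharmonic away from the finitely many critical values of $r$, and so in the whole open disc. Where $|r|=1$ we have $\norm h\leq\norm\Theta$, so the mean of $v$ over the unit circle is at most $H$. The Poisson kernel is at most $3$ at points of modulus at most $1/2$. It follows that
\[
\norm{h(z)}\leq v(r(z))\leq3H,\qquad z\in F.
\]
Consequently $\norm{f_l(B)}\leq3K\theta H$, and also $f_l(B)=r(B)h_l(B)$ with $\norm{h_l(B)}\leq3KH$. For either choice of $X'$, \eqref{eq:repr} now gives $\norm{y^*X}\leq3KHH'$. The min-max principle and \eqref{eq:choice} finish the proof.
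\end{proof}

\subsection{Decay of singular values}

Applying the previous theorem to the powers of $r$ removes the Hilbert--Schmidt norm. This gives our main result, which implies \eqref{eq:intro} by Lemma \ref{L:compare}.

\begin{theorem}\label{T:main}
Let $A\in\IC^{n\times n}$ be arbitrary, let $\cU\subset\IC^n$ have dimension $1\leq\nu<n$, and let $\mu=\mu_{A,\cU}$. Let $B$ be a bounded Hilbert space operator with a $K$-spectral set $F$. If the range of $AX-XB$ is contained in $\cU$, then for every integer $p\geq1$,
\[
s_{p+1}(X)\leq15Kp^4\,\cZ_p(\mu,F)\,s_1(X).
\]
\end{theorem}
\begin{proof}
Let $\iota(r)\leq p$ and $\theta=\sup_F|r|$. It suffices to show that $s_{p+1}(X)\leq15Kp^4\theta s_1(X)$, and we may assume that $15Kp^4\theta\leq1$. Since $\iota(r^j)\leq jp$, Theorem \ref{T:key} gives
\[
s_{jp+1}(X)\leq6K(jp)^{7/2}\theta^j\hs X,\qquad j\geq1.
\]
As $\theta\leq1/15$, we have $\sum_{j\geq1}j^7\theta^{2j}\leq2\theta^2$. Grouping the singular values in blocks of length $p$, we find
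\[
\hs X^2\leq p\,s_1(X)^2+72K^2p^8\theta^2\hs X^2\leq p\,s_1(X)^2+\tfrac12\hs X^2.
\]
Thus $\hs X\leq\sqrt{2p}\,s_1(X)$, and the estimate for $j=1$ yields the claim.
\end{proof}

When $B$ is normal, we can also exploit the way in which $X$ is distributed over $\sigma(B)$. Write $\tilde r=\min\{1,|r|\}$ and put
\[
\omega_p(X)=\inf_{\iota(r)\leq p}\hs{X\tilde r(B)}.
\]
If $B$ is diagonal, this number depends on $X$ only through the lengths of its columns.

\begin{corollary}\label{C:weighted}
If $B$ is normal and $X$ is admissible, then $s_{p+1}(X)\leq8p^4\omega_p(X)$ for every integer $p\geq1$.
\end{corollary}
\begin{proof}
Let $\iota(r)\leq p$, and let $Q$ be the spectral projection of $B$ for $\{|r|\leq1/2\}$. Theorem \ref{T:key}, applied on the range of $Q$, gives $s_{p+1}(XQ)\leq6p^{7/2}\hs{X\tilde r(B)}$. It remains to note that $\norm{X(I-Q)}\leq2\hs{X\tilde r(B)}$.
\end{proof}

\section{Controllable pairs}\label{S:converse}

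A converse to Theorem \ref{T:main} requires some hypothesis. Indeed, if $\cU$ is spanned by an eigenvector of $A$ and $\sigma(A)\cap\sigma(B)=\emptyset$, then every admissible $X$ has rank at most one, while $\mu$ counts the other $n-1$ eigenvalues of $A$. We therefore introduce
\[
\delta(A,\cU)=\inf_{z\in\IC}s_{n-\nu}(P(z))=\inf\{\norm{y^*(A-z)}:z\in\IC,\ y\perp\cU,\ \norm y=1\}.
\]
This number is positive exactly when the pair $(A,U)$ is controllable. It is at least the usual distance to uncontrollability $\inf_z s_n([A-z,\ U])$; see \cite{Ei}. A polynomial lower bound on it allows extreme non-normality. In Example \ref{E:jordan}, the least eigenvalue of the tridiagonal matrix $P(z)P(z)^*$ is $1+|z|^2-2|z|\cos(\pi/n)$, so $\delta(A,\cU)=\sin(\pi/n)$.

In this section we assume that $\norm A\leq1$ and $\delta(A,\cU)\geq\delta>0$; note that then $\delta\leq1$. Given a positive integer $m$, we put $M=2mn/\delta$. We write $a\lesssim b$, or $b\gtrsim a$, if $a\leq M^cb$ for an absolute constant $c$.

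\subsection{A normal model}

We first show that $A$ can be replaced by a diagonal matrix without substantially changing the singular values of $X$.

\begin{theorem}\label{T:model}
Assume that $\norm A\leq1$ and $\delta(A,\cU)\geq\delta>0$. Let $b_1,\ldots,b_m\in\IC$, and let $\Sigma\subset\IC$ be a Borel set. Then $G$ can be chosen with the following properties.
\begin{enumerate}[{\rm (a)}]
\item The norms of $G$, $U_G$, $\Pi$, $\Theta(b_j)$ and $(b_j-A_G)^{-1}$ are all $\lesssim1$, and $\lambda_G(\Sigma)\leq2\mu(\Sigma)$.
\item $A_G=\Phi\Lambda\Phi^{-1}$, where $\Lambda$ is diagonal and $\Phi:\IC^{n-\nu}\to\cK$ satisfies $\norm\Phi,\norm{\Phi^{-1}}\lesssim1$.
\item For any $B$ and any admissible $X$, the operator $Y=\Phi^{-1}\Pi X$ satisfies $\rank(\Lambda Y-YB)\leq\nu$ and $s_{j+\nu}(X)\lesssim s_j(Y)\lesssim s_j(X)$ for all $j$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $z\notin\sigma(A_G)$ and $v\in\cK$. There is $x_0$ with $P(z)x_0=W^*v$ and $\norm{x_0}\leq\norm v/\delta$. The vector $x=x_0-\Theta(z)Gx_0$ lies in $\cK$ and satisfies $P(z)x=W^*v$, which means that $(A_G-z)x=v$. Hence
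\begin{equation}\label{eq:resolvent}
\norm{(z-A_G)^{-1}}\leq\delta^{-1}\big(1+\norm G\norm{\Theta(z)}\big).
\end{equation}

Now let $G$ be Gaussian. Put $R=1+10\nu\sqrt n$ and, with $t$ running through the integers,
\[
\Xi=\liminf_{t\to\infty}\ t^2\operatorname{area}\{z:|z|<2R,\ \norm{\Theta(z)}>t\}.
\]
Lemma \ref{L:gauss}(a), \eqref{eq:edelman} and Fatou's lemma give $\IE\Xi\leq4\pi\nu R^2$. Each of the four inequalities
\[
\norm G^2\leq10\nu n,\qquad\norm{U_G}^2\leq10\nu,\qquad\max_j\norm{\Theta(b_j)}^2\leq10\nu m,\qquad\Xi\leq40\pi\nu R^2
\]
fails with probability at most $1/10$. The inequality $\lambda_G(\Sigma)\leq2\mu(\Sigma)$ fails with probability at most $1/2$, and almost surely no $b_j$ lies in $\sigma(A_G)$. Fix $G$ for which all of these conditions hold. Then $\norm{A_G}\leq\norm\Pi\leq R$, and (a) follows from \eqref{eq:resolvent}.

All poles of $\Theta$ lie in $|z|\leq R$. A multiple pole would make $\Xi$ infinite, so the poles are simple, and $\Xi=\pi\sum_a\norm{\Res_a\Theta}^2$. By \eqref{eq:resolvent}, the resolvent of $A_G$ has only simple poles as well. Thus $A_G$ is diagonalizable, and its spectral projections satisfy
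\[
\norm{Q_a}\leq\delta^{-1}\norm G\norm{\Res_a\Theta}\lesssim1.
\]
Take orthonormal bases of the eigenspaces as the columns of $\Phi$. Then $\norm\Phi\leq\sqrt n$ and $\norm{\Phi^{-1}v}^2=\sum_a\norm{Q_av}^2$, which proves (b). Part (c) follows from (a), (b) and \eqref{eq:compressed}, since $X-\Phi Y=U_GGX$ has rank at most $\nu$.
\end{proof}

Applying this to both coefficients gives a symmetric estimate that does not involve spectral sets.

\begin{corollary}\label{C:two}
Let $A\in\IC^{n\times n}$ and $B\in\IC^{m\times m}$ be contractions, and let $\cV\subset\IC^m$ have dimension $1\leq\nu'<m$. Assume that $\delta(A,\cU)$ and $\delta(B^T,\cV)$ are at least $\delta>0$. Let $E,F$ be non-empty closed sets, let $k\geq1$, and let $p$ be an integer with
\[
p\geq(\nu+\nu')(k+1)+2\mu_{A,\cU}(\IC\setminus E)+2\mu_{B^T,\cV}(\IC\setminus F).
\]
Then $s_{p+\ell}(X)\lesssim Z_k(E,F)s_\ell(X)$ for every admissible $X$ and every $\ell\geq1$.
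\end{corollary}
\begin{proof}
Apply Theorem \ref{T:model} to $(A,\cU)$ with $\Sigma=\IC\setminus E$, and to $(B^T,\cV)$ with $\Sigma=\IC\setminus F$, using the single point $b_1=0$. Mark the objects from the second application with primes, and put $L=(\Phi'^{-1}\Pi')^T$. Lemma \ref{L:compress}(a) gives $\rank(BL-L\Lambda')\leq\nu'$. So $Y=\Phi^{-1}\Pi XL$ satisfies $\rank(\Lambda Y-Y\Lambda')\leq\nu+\nu'$. Also, $X-\Phi Y\Phi'^T=X-\Pi X\Pi'^T$ has rank at most $\nu+\nu'$, whence
\[
s_{j+\nu+\nu'}(X)\lesssim s_j(Y)\lesssim s_j(X).
\]
Delete the rows of $Y$ that correspond to entries of $\Lambda$ outside $E$, and the columns that correspond to entries of $\Lambda'$ outside $F$. Each deletion shifts the index of the singular values by at most one. Theorem \ref{T:BT} applies to the remaining submatrix.
\end{proof}

\subsection{The converse}

\begin{theorem}\label{T:converse}
Assume that $\norm A\leq1$ and $\delta(A,\cU)\geq\delta>0$. Let $B\in\IC^{m\times m}$ be normal with $\norm B\leq1$, and put $M=2mn/\delta$. Let $k\geq1$ satisfy $\nu(k+1)<n$. Then the following hold, with an absolute constant $c$.
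\begin{enumerate}[{\rm (a)}]
\item With the supremum taken over all non-zero admissible $X$,
\[
M^{-c}\cZ_{3\nu k}(\mu,\sigma(B))\leq\sup_X\frac{s_{k+1}(X)}{s_1(X)}\leq15k^4\cZ_k(\mu,\sigma(B)).
\]
\item If $\nu=1$, then every non-zero admissible $X$ satisfies
\[
M^{-c}\omega_{3k}(X)\leq s_{k+1}(X)\leq8k^4\omega_k(X).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Theorem \ref{T:main} and Corollary \ref{C:weighted}. For the lower bounds, we may assume that $B$ is diagonal with entries $b_j$. Choose $G$, $\Phi$ and $\Lambda$ as in Theorem \ref{T:model}. Let $a_i$ be the diagonal entries of $\Lambda$, and let $d_i$ be the rows of $D=\Phi^{-1}D_G$. Then
\begin{equation}\label{eq:theta}
\Theta(z)=U_G+\Phi(z-\Lambda)^{-1}D,\qquad\norm D\lesssim1,\qquad|a_i|\lesssim1,\qquad|a_i-b_j|\gtrsim1.
\end{equation}

\emph{Step 1: the points $a_i$ do not cluster.} Given a row vector $\xi$ of length $n-\nu$, put $y^*=\xi\Phi^{-1}\Pi$. Then $y\perp\cU$ and $\xi=y^*\Phi$. By Lemma \ref{L:compress}(a),
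\[
y^*(A-z)=\xi(\Lambda-z)\Phi^{-1}\Pi+\xi DG.
\]
The definition of $\delta(A,\cU)$ now yields
\[
\norm\xi\lesssim\norm{\xi(\Lambda-z)}+\norm{\xi D},\qquad z\in\IC.
\]
Taking $\xi=e_i^*$ and $z=a_i$ shows that $\norm{d_i}\gtrsim1$. If a disc with centre $z$ contains $\nu+1$ of the $a_i$, there is $\xi\neq0$ supported on these indices with $\xi D=0$, so the radius is $\gtrsim1$. We may thus fix $\tau_0\leq1$ with $\tau_0\gtrsim1$ such that $|a_i-b_j|\geq\tau_0$ for all $i,j$, and such that every closed disc of radius $\tau_0$ contains at most $\nu$ of the $a_i$, counted with multiplicity.

A uniformly random unit vector $u\in\IC^\nu$ satisfies $\IP(|d_iu|^2<t\norm{d_i}^2)\leq\nu t$. Hence we may also fix a unit vector $u$ with $|d_iu|\gtrsim1$ for all $i$.

\emph{Step 2: construction of a rational function.} For $0\neq w\in\IC^m$, let $X_w$ have columns $w_j\Theta(b_j)u$. This matrix is non-zero and admissible. If $\nu=1$, every non-zero admissible matrix has this form. By \eqref{eq:theta}, the matrix $Y=\Phi^{-1}\Pi X_w$ has entries
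\[
Y_{ij}=\frac{(d_iu)w_j}{b_j-a_i}.
\]
Put $k'=\min\{k,\rank Y\}\geq1$. Choose a $k'\times k'$ submatrix of $Y$ whose determinant has maximal modulus, with row set $I_0$ and column set $J_0$. The function
\[
q(z)=\frac{\prod_{j\in J_0}(z-b_j)}{\prod_{i\in I_0}(z-a_i)}
\]
has degree $k'$. By Cauchy's determinant formula, the Schur complement of the chosen submatrix has entries $Y_{ij}q(b_j)/q(a_i)$, where $1/q$ is zero at the poles of $q$. The maximal volume theorem of Goreinov and Tyrtyshnikov \cite{GT} states that each entry of such a Schur complement has modulus at most $(k'+1)s_{k'+1}(Y)$. This bound is zero if $k'<k$, so in all cases
\[
|Y_{ij}\,q(b_j)/q(a_i)|\leq(k+1)s_{k+1}(Y)\lesssim s_{k+1}(X_w)
\]
for all $i$ and $j$. By Step 1 there are at least $(n-\nu)/\nu>k$ distinct points $a_i$, so they are not all poles of $q$. Multiply $q$ by a constant so that $\min_i|q(a_i)|=1$. Using an index $i$ that attains this minimum, we obtain
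\begin{equation}\label{eq:small}
|w_jq(b_j)|\lesssim s_{k+1}(X_w),\qquad1\leq j\leq m.
\end{equation}
It remains to bound the cost of a moderate multiple of $q$.

\emph{Step 3: comparison of $\mu$ with the points $a_i$.} Put $\tau=\tau_0\delta/(10n^2)$. Let $\lambda$ be the sum over $i$ of the uniform probability measures on the circles $|z-a_i|=\tau$. By Lemma \ref{L:compress}(b),
\[
\psi(z):=\tfrac12\log\det\big(\Theta(z)^*\Theta(z)\big)-\sum_i\log_+\frac\tau{|z-a_i|}
=\varphi(z)-\sum_i\log\max\{|z-a_i|,\tau\}+c_G.
\]
Thus $\psi$ extends continuously to $\widehat\IC$, is smooth near $\infty$, and satisfies $\Delta\psi=2\pi(\mu-\lambda)$.

Suppose first that $z$ is at distance at least $\tau$ from all the $a_i$. By \eqref{eq:theta} and the identity $G\Theta=I$, the $\nu$ singular values of $\Theta(z)$ are both $\lesssim1$ and $\gtrsim1$. So $|\psi(z)|=O(\nu\log M)$.

For an arbitrary $z\in\IC$, comparing areas produces a point $z'$ of the previous kind with $|z-z'|\leq\sqrt n\,\tau$. We compare the second expression for $\psi$ at $z$ and at $z'$. The singular values of $P$ are $1$-Lipschitz and at least $\delta$, so $\varphi$ changes by at most $n^{3/2}\tau/\delta\leq1$. Each of the at most $\nu$ terms with $|z-a_i|\leq\tau_0$ changes by at most $\log(1+\sqrt n)$. Each remaining term changes by at most $2\sqrt n\,\tau/\tau_0\leq1/n$. We conclude that there is $\beta>0$ such that
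\begin{equation}\label{eq:psi}
e^\beta\lesssim1\qquad\text{and}\qquad|\psi|\leq\nu\beta\ \text{ on }\widehat\IC.
\end{equation}

\emph{Step 4: the cost.} All but at most $\nu k$ of the $a_i$ are at distance at least $\tau_0$ from every zero and pole of $q$. For such an $a_i$ and for $|z-a_i|=\tau$,
\[
|q(z)|\geq\Big(\frac{1-\tau/\tau_0}{1+\tau/\tau_0}\Big)^k|q(a_i)|\geq\frac12.
\]
Therefore $\lambda(\{|q|<1/2\})\leq\nu k$. Consider the continuous function
\[
\chi=\min\Big\{1,\ \frac1{2\beta}\log_+\frac1{2|q|}\Big\}
\]
on $\widehat\IC$. The measure $\frac1{2\pi}\Delta\chi$ is $\frac1{2\beta}$ times the difference of the pullbacks under $q$ of the uniform probability measures on two circles. Each pullback has mass $k'$, so the total variation is at most $k/\beta$. Green's identity on the sphere and \eqref{eq:psi} give
\[
\int\chi\,d\mu=\int\chi\,d\lambda+\frac1{2\pi}\int\psi\,\Delta\chi\leq\nu k+\nu k.
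\]
Put $r=2e^{2\beta}q$. Since $\chi=1$ wherever $|r|\leq1$, we obtain $\iota(r)\leq3\nu k$. Moreover, \eqref{eq:small} holds with $r$ in place of $q$.

Since $\norm{\Theta(b_j)}\lesssim1$, it follows that $\hs{X_wr(B)}\lesssim s_{k+1}(X_w)$, which proves (b). For (a), take $w=(1,\ldots,1)$. Then $\sup_{\sigma(B)}|r|\lesssim s_{k+1}(X_w)$ and $s_1(X_w)\lesssim1$.
\end{proof}

\section{Applications}\label{S:appl}

No controllability assumption is made in this section.

\subsection{Contractions}

Let $\norm A\leq1$, let $X$ be admissible, and let $k\geq1$. If $B$ is normal and $R>1$, then \eqref{eq:intro} and Lemma \ref{L:contraction} give
\[
s_{p+1}(X)\leq15p^4Z_k\big(\{|z|\leq R\},\sigma(B)\big)s_1(X)\qquad\text{for }p\geq\nu k+\nu\,\frac{\log(R/(R-1))}{\log R}.
\]
This is the type of estimate found in \cite{CKS}, with the unit disc enlarged by an arbitrarily small amount. The same argument works inside the circle. If $\norm B\leq\rho^2$ with $0<\rho<1$, then $\{|z|\leq\rho^2\}$ is a $1$-spectral set for $B$ by von Neumann's inequality. Taking $r(z)=(z/\rho)^k$, we find
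\[
s_{p+1}(X)\leq15p^4\rho^ks_1(X)\qquad\text{for }p\geq\nu k+\frac{\frac\nu2\log(en/\nu)-\varphi(0)}{\log(1/\rho)},
\]
where $-\varphi(0)\leq\log(1/|\det A|)$.

\subsection{Generic translates}

The mass of $\mu$ is less than $n$, whatever $A$ may be. So $\mu$ cannot concentrate near many translates of a thin set, and the obstruction $A=(C+XB)X^{-1}$ is unstable when $B$ is normal with thin spectrum. We write $\cN(F,t)$ for the least number of closed discs of radius $t$ that cover $F$.

\begin{corollary}\label{C:translate}
Let $A$ and $\cU$ be arbitrary, let $F\subset\IC$ be compact and non-empty, and let $0<\epsilon,\eta<1$. Put $L=\lceil\log_2(6n^4/\epsilon)\rceil$. For all $w\in\IC$ outside a set of area at most $\eta$, the following holds. If $B$ is normal with $\sigma(B)\subset F+w$ and $X$ is admissible, then at most
\[
15\,\eta^{-1}\nu L\;\cN\big(F,\sqrt{\nu L/n}\big)
\]
singular values of $X$ exceed $\epsilon s_1(X)$. For $F=[-1,1]$, at most $30\,\eta^{-1}\sqrt{n\nu L}$ of them do.
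\end{corollary}
\begin{proof}
Put $t=\sqrt{\nu L/n}$, and cover $F$ by $\cN=\cN(F,t)$ discs of radius $t$ with centres $z_j$. Let $\mu_j(w)$ be the $\mu$-measure of the disc $|z-z_j-w|\leq2t$. By Fubini's theorem, the integral of $\sum_j\mu_j$ over the plane is at most $4\pi t^2n\cN$. So outside a set of area at most $\eta$ we have $\sum_j\mu_j(w)\leq4\pi\nu L\cN/\eta$.

Fix such a $w$. By the spectral theorem, $B=\bigoplus_jB_j$ with $\sigma(B_j)\subset\{|z-z_j-w|\leq t\}$. Accordingly $X=(X_1,\ldots,X_{\cN})$, where $X_j$ is admissible for $B_j$. Apply Theorem \ref{T:key} to $X_j$ with
\[
r(z)=\Big(\frac{z-z_j-w}{2t}\Big)^L,\qquad p_j=\nu L+\lceil\mu_j(w)\rceil.
\]
Since $s_{p_j+1}(X_j)=0$ when $p_j\geq n$, we get $s_{p_j+1}(X_j)\leq6n^{7/2}2^{-L}\hs{X_j}$ in all cases. With $p=\sum_jp_j$, it follows that
\[
s_{p+1}(X)\leq\Big(\sum_js_{p_j+1}(X_j)^2\Big)^{1/2}\leq6n^{7/2}2^{-L}\hs X\leq\epsilon s_1(X).
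\]
Here $p\leq(2+4\pi/\eta)\nu L\cN\leq15\nu L\cN/\eta$. For $F=[-1,1]$, we have $\cN\leq2/t$ when $t\leq1$. When $t>1$, the last claim is trivial because $\rank X\leq n$.
\end{proof}

For fixed $\eta$ and $\epsilon\leq1/2$, the corollary is sharp apart from the logarithmic factor.

\begin{example}
Let $n=\nu d$ with $d\geq2$, and let $F$ lie in the closed unit disc. Index the coordinates of $\IC^d$ by $0,\ldots,d-1$, and put
\[
(A_0x)_j=\sqrt{\frac{j+1}{d-1-j}}\,x_{j+1}\ \ (j<d-1),\qquad(A_0x)_{d-1}=0,\qquad\phi(z)_j=\binom{d-1}j^{1/2}z^j.
\]
Then $(A_0-z)\phi(z)\in\IC e_{d-1}$ and $\langle\phi(z),\phi(z')\rangle=(1+z\overline{z'})^{d-1}$. For $|z|,|z'|\leq2$, this gives
\[
\frac{|\langle\phi(z),\phi(z')\rangle|}{\norm{\phi(z)}\norm{\phi(z')}}
=\Big(1-\frac{|z-z'|^2}{(1+|z|^2)(1+|z'|^2)}\Big)^{(d-1)/2}\leq e^{-d|z-z'|^2/100}.
\]
Let $\{z_j\}$ be a maximal $c_0d^{-1/2}$-separated subset of $F$. For $|w|\leq1$, let $X_0$ have the normalized vectors $\phi(z_j+w)$ as its columns, and let $B_0$ be diagonal with entries $z_j+w$. If the absolute constant $c_0$ is large enough, summing the off-diagonal entries in each row gives $\norm{X_0^*X_0-I}\leq1/2$.

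Let $A$, $\cU$, $B$ and $X$ be the direct sums of $\nu$ copies of $A_0$, $\IC e_{d-1}$, $B_0$ and $X_0$. For every $|w|\leq1$, the matrix $X$ is admissible and has at least $\nu\,\cN(F,c_0\sqrt{\nu/n})$ singular values above $s_1(X)/2$. For $F=[-1,1]$, this number is of order $\sqrt{n\nu}$.
\end{example}

\subsection{Lyapunov equations}

In a Lyapunov equation both coefficients may be non-normal. The solution nevertheless factors through an equation with one normal coefficient.

\begin{corollary}\label{C:lyap}
Assume that $\sigma(A)$ lies in the open left half-plane and that $AX+XA^*=-CC^*$, where $C\in\IC^{n\times\nu}$ has range $\cU$. If $r$ is a non-constant rational function and $p\geq\iota(r)$ is an integer, then
\[
s_{p+1}(X)\leq\frac{64p^8}{2\pi}\int_{-\infty}^\infty\min\{1,|r(it)|^2\}\hs{(A-it)^{-1}C}^2dt.
\]
\end{corollary}
\begin{proof}
On $L^2([-R,R];\IC^\nu)$, let $B$ be multiplication by $it$, and put $Y_Rf=(2\pi)^{-1/2}\int(A-it)^{-1}Cf(t)\,dt$. Then $Y_R$ is admissible. The formula $X=\int_0^\infty e^{sA}CC^*e^{sA^*}ds$ and Plancherel's theorem show that $Y_RY_R^*\to X$ as $R\to\infty$. Apply Corollary \ref{C:weighted} to $Y_R$, square, and pass to the limit.
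\end{proof}

\begin{example}
Consider the matrix $A=\alpha J-I$ studied in \cite{BES}, with $\alpha\geq2$ and $C=e_n$. Put $\zeta=(z+1)/\alpha$ and $r=(\sqrt2\,\zeta)^k$, where $1\leq k<n$. By Example \ref{E:jordan}, we have $\iota(r)\leq k+1$ and $\alpha^2\norm{(A-z)^{-1}C}^2=\sum_{j=1}^n|\zeta|^{-2j}$. Along $z=it$,
\[
\sqrt{\pi/j}\;\alpha^{2j}\leq\int_{-\infty}^\infty|\zeta|^{-2j}dt\leq\pi\alpha^{2j},\qquad j\geq1.
\]
In the $j$th term of the integral in Corollary \ref{C:lyap}, use $\min\{1,|r|^2\}\leq(2|\zeta|^2)^{\min\{k,j-1\}}$. The integral is then at most $3\pi2^k\alpha^{2(n-k)-2}$, while $2\pi\operatorname{tr}X\geq\sqrt{\pi/n}\,\alpha^{2n-2}$. Therefore
\[
s_{k+2}(X)\leq c\,k^8\sqrt n\,(2/\alpha^2)^k\operatorname{tr}X
\]
with an absolute constant $c$. Thus the general bound improves as $A$ becomes more non-normal, in agreement with the effect discovered in \cite{BES}.
\end{example}

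\section{Conclusion}

For an arbitrary matrix $A$, the curvature measure can take the place of the spectrum in a Zolotarev bound (Theorem \ref{T:main}). For controllable pairs and normal matrices $B$, it also determines the worst-case decay, within the losses stated in Theorem \ref{T:converse}. Two questions remain.
\begin{enumerate}
\item Theorem \ref{T:converse}(b) describes individual solutions only for $\nu=1$, and part (a) loses a factor $3\nu$ in the index. The measure $\mu$ retains only the trace of the curvature. Does the full matrix-valued curvature describe individual solutions for $\nu>1$, with a loss in the index that does not depend on $\nu$?
\item Corollary \ref{C:two} treats the two coefficients symmetrically, but it assumes that both pairs are controllable, and its constant depends on the dimensions. Is there an estimate that is symmetric in $A$ and $B$, avoids spectral sets for both, and is dimension-free?
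\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BES} J. Baker, M. Embree and J. Sabino, \emph{Fast singular value decay for Lyapunov solutions with nonnormal coefficients}, SIAM J. Matrix Anal. Appl. 36 (2015), 656--668.

\bibitem{BKMS} J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava, \emph{Gaussian regularization of the pseudospectrum and Davies' conjecture}, Comm. Pure Appl. Math. 74 (2021), 2114--2131.

\bibitem{BG} B. Beckermann and A. Gryson, \emph{Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method}, Constr. Approx. 32 (2010), 393--428.

\bibitem{BT} B. Beckermann and A. Townsend, \emph{Bounds on the singular values of matrices with displacement structure}, SIAM Rev. 61 (2019), 319--344.

\bibitem{BR} R. Bhatia and P. Rosenthal, \emph{How and why to solve the operator equation $AX-XB=Y$}, Bull. London Math. Soc. 29 (1997), 1--21.

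\bibitem{CKS} R. Clou\^atre, B. Klippenstein and R. M. Slevinsky, \emph{Lifting Sylvester equations: singular value decay for non-normal coefficients}, arXiv:2308.11533 (2023).

\bibitem{CD} M. J. Cowen and R. G. Douglas, \emph{Complex geometry and operator theory}, Acta Math. 141 (1978), 187--261.

\bibitem{CP} M. Crouzeix and C. Palencia, \emph{The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl. 38 (2017), 649--655.

\bibitem{Ed} A. Edelman, \emph{Eigenvalues and condition numbers of random matrices}, SIAM J. Matrix Anal. Appl. 9 (1988), 543--560.

\bibitem{EK} A. Edelman and E. Kostlan, \emph{How many zeros of a random polynomial are real?}, Bull. Amer. Math. Soc. 32 (1995), 1--37.

\bibitem{Ei} R. Eising, \emph{Between controllable and uncontrollable}, Systems Control Lett. 4 (1984), 263--264.

\bibitem{FH} M. Fasi and B. Hashemi, \emph{Conditioning of solutions to the Sylvester equation}, arXiv:2609.04050 (2026).

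\bibitem{GT} S. A. Goreinov and E. E. Tyrtyshnikov, \emph{The maximal-volume concept in approximation by low-rank matrices}, Contemp. Math. 280 (2001), 47--51.

\bibitem{MH} C. Martin and R. Hermann, \emph{Applications of algebraic geometry to systems theory: the McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants}, SIAM J. Control Optim. 16 (1978), 743--755.

\end{thebibliography}
\end{document}
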